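\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{defn}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{obs}[theorem]{Observation}
\newtheorem{concl}[theorem]{Conclusion}
\newtheorem{qst}[theorem]{Question}

\newcommand{\eps}{\epsilon}
\newcommand{\mch}{\mathcal{H}}
\newcommand{\mcg}{\mathcal{G}}
\newcommand{\mck}{\mathcal{K}}
\newcommand{\mcc}{\mathcal{C}}
\newcommand{\ldim}{\operatorname{Ldim}}
\newcommand{\vc}{\operatorname{VC}}
\newcommand{\ent}{\operatorname{ent}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\rstr}{\upharpoonright}
\newcommand{\sd}{\mathbin{\triangle}}

\title[The cost of $\eps$-saturation]{The cost of $\eps$-saturation for Littlestone classes: \\ rounds, error, and dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

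\begin{document}

\begin{abstract}
The $\eps$-saturation of a hypothesis class, introduced by Malliaris, Medrano Mart\'in del Campo and Moran, is built in rounds by adding the outcomes of weighted votes in which the dissent at every point is below $\eps$. We construct one class of Littlestone dimension three whose saturation, for every $\eps\leq 1/5$, keeps dimension three and yet never terminates. This answers a question raised by those authors, and three is optimal. For small $\eps$ and large dimension, we find asymptotically how much $\eps$ must be relaxed to make finitely many rounds suffice. We also show that saturation can nearly double a Littlestone dimension much larger than $1/\eps$, at bounded VC dimension. When the VC dimension is $d$ and $d\eps\to 0$, the factor two is optimal, and the whole saturation is reached in one round with dissent $(1+o(1))d\eps$, which is also optimal.
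\end{abstract}

\setcounter{tocdepth}{1}
\maketitle

\section{Introduction}

A nearly unanimous vote among hypotheses behaves like a new hypothesis. For a learner it is an improper predictor, and for a model theorist it is a finite stand-in for a type. Malliaris, Medrano Mart\'in del Campo and Moran \cite{MMM} let these new hypotheses vote in their turn, obtaining a chain $\mch=\mch_0(\eps)\subseteq\mch_1(\eps)\subseteq\cdots$ whose union $\mch_\infty(\eps)$ is the $\eps$-saturation. Write $\ell$ and $d$ for the Littlestone and VC dimensions of $\mch$. They prove that $\ell$ is unchanged if $\eps\leq 1/(\ell+1)$, and remains finite if $\eps<1/(Cd)$. This paper gives examples which locate the limits of that theory, together with matching upper bounds.

The first concerns the number of rounds. In \cite[\S 13]{MMM} the authors note that their only nonterminating example has a saturation of infinite VC dimension. They raise the question of a tamer example, and suggest that small $\eps$ can be excluded. We show that it cannot: a single class with $\ell=3$ fails to terminate for every $\eps\leq 1/5$, while classes with $\ell\leq 2$ terminate for every $\eps\leq 1/3$. Suppose next that we try to reach $\mch_\infty(\eps)$ by votes with a larger parameter $\delta$. If $1/\eps-1/\delta\geq\ell-1$, then $\ell$ rounds are enough. If $1/\eps-1/\delta\leq\ell-2\sqrt{\ell}-2$, and $\delta$ is small in terms of $\ell$, no finite number of rounds need be enough.

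The second concerns the error which accumulates over these rounds. The $\eps$-net argument of \cite{MMM} gives $\mch_\infty(\eps)\subseteq\mch_1(\delta)$ with $\delta=O(d\eps\log(1/d\eps))$. We show that as $d\eps\to0$ the best value is $\delta=(1+o(1))d\eps$. So errors add up as though there had been only $d$ rounds.

The third concerns dimension. In the range $1\ll d\ll 1/\eps\ll\ell$, the largest possible Littlestone dimension of $\mch_\infty(\eps)$ is $(2+o(1))\ell$, and this is reached after one round. In particular the condition $\eps\leq 1/(\ell+1)$ for exact preservation is optimal up to a constant factor, even at bounded VC dimension.

The examples use sunflowers, fractional covers and nearly orthogonal codes. The upper bounds use version spaces, sampling and the finite minimax theorem.

\tableofcontents

\section{Notation}

\begin{itemize}
\item A hypothesis class is a family of subsets of a domain $X$. Sets are identified with their characteristic functions, and $\sd$ is symmetric difference.
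\item For a class $\mcg$, write $\mcg\langle x\rangle=\{g\in\mcg: x\in g\}$. For $f,S\subseteq X$, write $\mcg[f,S]=\{g\in\mcg: g\rstr S=f\rstr S\}$.
\item The parameters $\eps,\delta$ lie in $(0,1/2)$. The letters $d,\ell$ denote positive integers.
\item An index $i<n$ ranges over $[n]=\{0,\dots,n-1\}$.
\item $\ent(p)=-p\ln p-(1-p)\ln(1-p)$. Recall that $\binom{n}{\leq pn}\leq e^{\ent(p)n}$ for $p\leq1/2$.
\end{itemize}

\section{Preliminaries: votes, saturation, dimension}

Good sets originate in the stable regularity lemma of Malliaris and Shelah \cite{MS}. The weighted version and its iteration are from \cite[\S 4]{MMM}. As there, the inequality on the dissenting side is strict.

\begin{defn}[Saturation]
Let $\nu$ be a finitely supported probability distribution on $\mch$. The members of its support are its \emph{voters}. Its \emph{error against $f$ at $x$} is $\nu\{h:h(x)\neq f(x)\}$. We call $\nu$ an \emph{$\eps$-hypothesis of $\mch$ representing $f$} if this error is less than $\eps$ at every $x$.

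Let $\mch_0(\eps)=\mch$, let $\mch_{n+1}(\eps)\supseteq\mch_n(\eps)$ consist of the functions represented by $\eps$-hypotheses of $\mch_n(\eps)$, and let $\mch_\infty(\eps)=\bigcup_{n<\omega}\mch_n(\eps)$.
\end{defn}

To prove that a function is \emph{not} added, we must rule out all choices of weights. The following will be our tools for this.

\begin{obs}\label{o:votes}
Let $\nu$ be an $\eps$-hypothesis representing $f$.
\begin{enumerate}
\item The voters agreeing with $f$ on $s$ given points have weight at least $1-s\eps$. If $s\eps<1$, conditioning on them gives error below $\eps/(1-s\eps)$ everywhere.
\item If voters of total weight at least $\eps$ have the same trace on $Y\subseteq X$, then $f$ has that trace. In particular, a voter of weight at least $\eps$ equals $f$.
\item Give finitely many points positive \emph{costs}, with total at most $1/\eps$, and all other points cost zero. Then for some voter $h$, the set $h\sd f$ has cost below $1$.
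\end{enumerate}
Also:
\begin{enumerate}
\item[(4)] Each $f\in\mch_\infty(\eps)\setminus\mch$ is represented by an $\eps$-hypothesis of $\mch_\infty(\eps)$ in which $f$ is not a voter.
\end{enumerate}
\end{obs}

\begin{proof}
Item (1) is a union bound. If (2) failed, the error would be at least $\eps$ at a point of $Y$. In (3), the expected cost of $h\sd f$ is below $1$. For (4), take the first round in which $f$ appears.
\end{proof}

The VC dimension $\vc(\mcg)$ is the supremum of the sizes of finite sets on which $\mcg$ has all possible traces. The Littlestone dimension is given by: $\ldim(\mcg)\geq0$ iff $\mcg\neq\emptyset$, and $\ldim(\mcg)\geq j+1$ iff for some $x$ both $\mcg\langle x\rangle$ and $\mcg\setminus\mcg\langle x\rangle$ have dimension at least $j$. Unwinding the recursion gives a shattered binary tree. By \cite{Lit}, $\ldim(\mcg)$ is also the optimal mistake bound of a deterministic online learner for $\mcg$. Note that $\ldim(\mcg)\leq1$ if $|\mcg|\leq3$. The same holds if $\mcg$ is a \emph{sunflower}, meaning that its members are obtained by adding pairwise disjoint sets to a common kernel.

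\begin{fact}[{\cite[\S 5 and Claim 7.2]{MMM}}]\label{f:preserve}
If $s\eps\leq1$, each member of $\mch_\infty(\eps)$ agrees on any $s$ points with some member of $\mch$. Hence if $\ldim(\mch)<s$ then $\ldim(\mch_\infty(\eps))<s$, and likewise for $\vc$.
\end{fact}

Indeed, give the $s$ points cost $1$ and use Observation \ref{o:votes}(3) to descend one round at a time. Finally, we need the relative deviation inequality of Vapnik and Chervonenkis. The following is \cite[Theorem 5.1]{BBL} with confidence $1/2$, combined with the Sauer--Shelah bound of $(em/d)^d$ traces on $m\geq d$ points.

\begin{fact}\label{f:relative}
Let $\mathcal{A}$ be a class on a finite domain with $\vc(\mathcal{A})\leq d$, let $\mu$ be a probability measure on the domain, and let $m\geq d$. There is a sequence of $m$ points whose empirical measure $\hat\mu$ satisfies, for all $A\in\mathcal{A}$,
\[ \mu(A)\leq\hat\mu(A)+\alpha\sqrt{\mu(A)}, \qquad \alpha^2=\frac{4}{m}\Big(d\ln\frac{2em}{d}+\ln 8\Big). \]
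In particular $\sqrt{\mu(A)}\leq\sqrt{\hat\mu(A)}+\alpha$.
\end{fact}

\section{Nontermination for small $\eps$}\label{s:three}

In \cite[\S 11.6]{MMM}, saturation is made to last $n$ rounds by taking a class of dimension $n$. Here we show that a fixed dimension is enough.

\begin{theorem}\label{t:three}
\mbox{}
\begin{enumerate}
\item There is a countable class $\mch$ of sets of size at most four such that, for every $\eps\leq1/5$,
\[ \ldim(\mch)=\ldim(\mch_\infty(\eps))=3 \quad\mbox{and}\quad \mch_n(\eps)\neq\mch_{n+1}(\eps)\ \mbox{ for all } n<\omega. \]
\item If $\ldim(\mch)\leq2$ and $\eps\leq1/3$, then $\mch_\infty(\eps)=\mch_{\lfloor1/\eps\rfloor+3}(\eps)$.
\end{enumerate}
\end{theorem}

The idea is to add the edges of an infinite path one at a time. Each edge has almost enough voters from the start, and only an adjacent edge can make up the deficit.

\begin{defn}\label{d:path}
For each $s\in\{5,5\frac12,6,6\frac12,\dots\}$ take pairwise disjoint sets $U=\{u_t:t<\omega\}$, $W$ and $Z$, and specify \emph{petals}, as follows.
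\begin{itemize}
\item If $s$ is an integer, $|W|=s-2$ and $|Z|=2$. The petals are $Z$ and the singletons of $W$.
\item Otherwise, $|W|=s-\frac32$ and $|Z|=1$. The petals are the singletons of $W$.
\end{itemize}
Put $f_t=\{u_t,u_{t+1}\}$ and
\[ \mcc_s=\{f_0\}\cup\{f_t\cup P: t<\omega,\ P\mbox{ a petal}\}\cup\{\{u_t,z\}:t<\omega,\ z\in Z\}. \]
Let $\mch$ be the union of the classes $\mcc_s$, taken on disjoint domains.
\end{defn}

\begin{claim}\label{c:dim3}
$\ldim(\mch)\leq3$.
\end{claim}

\begin{proof}
It suffices to show that $\ldim(\mch\langle x\rangle)\leq2$ for every $x$. For this we check that each $y\neq x$ splits $\mch\langle x\rangle$ into two parts, one of dimension at most $1$. We may assume that $x,y$ lie in the domain of the same $\mcc_s$. If $\{x,y\}=f_t$, the members containing both points form a sunflower. If $\{x,y\}=Z$, the members containing $x$ and omitting $y$ are the sets $\{u_t,x\}$, again a sunflower. In every other case, at most three members contain both points.
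\end{proof}

For the next three claims fix $\eps\leq1/5$ and write $\mch_n$ for $\mch_n(\eps)$. Choose $s$ with $s\leq1/\eps<s+\frac12$, and let $U,W,Z,f_t$ be those of $\mcc_s$.

\begin{claim}\label{c:arrives}
$f_t\in\mch_t$ for all $t<\omega$.
\end{claim}

\begin{proof}
We have $f_0\in\mch$. For $t\geq1$, assuming $f_{t-1}\in\mch_{t-1}$, put
\begin{itemize}
\item mass $1$ on $f_{t-1}$, and on $f_t\cup\{w\}$ for each $w\in W$;
\item mass $1/|Z|$ on $\{u_{t+1},z\}$ for each $z\in Z$;
\item mass $1/2$ on $f_t\cup Z$, if $|Z|=2$.
\end{itemize}
The mass disagreeing with $f_t$ is $1$ at each point of $\{u_{t-1},u_t,u_{t+1}\}\cup W\cup Z$, and is $0$ elsewhere. In both cases the total mass is $s+\frac12>1/\eps$. Normalizing gives an $\eps$-hypothesis of $\mch_{t-1}$ representing $f_t$.
\end{proof}

The saturation has other new members, such as $\emptyset$. We check that they all avoid the path.

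\begin{claim}\label{c:rigid}
Every member of $\mch_\infty(\eps)$ which meets $U$ lies in $\mck:=\mcc_s\cup\{f_t:t<\omega\}$.
\end{claim}

\begin{proof}
This is true of $\mch_0$. Assume it for $\mch_n$, and let $g$ meet $U$ and be represented by an $\eps$-hypothesis of $\mch_n$. By Fact \ref{f:preserve}, any two points of $g$ lie in a common member of $\mch$. So $g\cap U$ is $\{u_t\}$ or $f_t$ for some $t$.

Suppose $g\cap U=\{u_t\}$. The voters containing $u_t$ and omitting its neighbors on the path have weight at least $1-3\eps\geq2\eps$. They lie in $\mck$, so they have the form $\{u_t,z\}$, and there are at most two of them. One has weight at least $\eps$, and therefore equals $g$.

Suppose $g\cap U=f_t$ and $g\neq f_t$. Choose $x\in g\setminus f_t$. The voters containing $f_t\cup\{x\}$ have weight at least $1-3\eps\geq\eps$ and lie in $\mck$. As the petals are disjoint, there is only one such voter, and it equals $g$.
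\end{proof}

\begin{claim}\label{c:slow}
If $f_t\in\mch_n$ then $t\leq n$.
\end{claim}

\begin{proof}
This holds for $n=0$. Suppose it holds for $n$, and that $f_t$ is represented by an $\eps$-hypothesis of $\mch_n$. Give cost $1$ to each point of $W$, and cost $1/2$ to each point of $Z\cup f_t$. The total is $|W|+|Z|/2+1=s\leq1/\eps$. By Observation \ref{o:votes}(3), there is a voter $h$ such that $h\sd f_t$ has cost below $1$.

Then $h$ meets $f_t$, so $h\in\mck$ by Claim \ref{c:rigid}. It contains no petal, since each petal costs $1$. It is not of the form $\{u_i,z\}$, since such a set pays $1/2$ for $z$ and at least $1/2$ on $f_t$. Hence $h=f_i$ for some $i\geq t-1$. By induction $i\leq n$, so $t\leq n+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:three}]
We begin with (2). Let $\ldim(\mch)\leq 2$, $\mcg=\mch_\infty(\eps)$ and $k=\lfloor1/\eps\rfloor$. By Fact \ref{f:preserve}, $\ldim(\mcg)\leq2$. Exchanging the two labels at any set of points commutes with saturation, so we may assume that $\ldim(\mcg\langle x\rangle)\leq1$ for every $x$.

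The members of $\mcg\setminus\mch$ are then pairwise disjoint. For suppose that two of them, $f$ and $f'$, contain $x$ and differ at $y$. By Observation \ref{o:votes}(4) and (1), each of $\mcg[f,\{x,y\}]$ and $\mcg[f',\{x,y\}]$ has at least two members. So $y$ witnesses $\ldim(\mcg\langle x\rangle)\geq2$, a contradiction.

If one of the first $k+1$ rounds adds nothing, we are done. Otherwise $\mch_{k+1}(\eps)$ has $k+1$ pairwise disjoint members. The uniform distribution on them represents $\emptyset$, so $\emptyset\in\mch_{k+2}(\eps)$. Now represent any $f\in\mcg\setminus\mch$ as in Observation \ref{o:votes}(4). Every voter outside $\mch$ is disjoint from $f$, so replacing it by $\emptyset$ increases the error nowhere. Thus $f\in\mch_{k+3}(\eps)$.

For (1), take the class of Definition \ref{d:path}. Claims \ref{c:arrives} and \ref{c:slow} give $f_{n+1}\in\mch_{n+1}(\eps)\setminus\mch_n(\eps)$ for all $n$. Its dimension is at most $3$ by Claim \ref{c:dim3}, and at least $3$ by (2). By Fact \ref{f:preserve} the saturation has the same dimension.
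\end{proof}

\section{Relaxing $\eps$}\label{s:relax}

The last example depends on a vote which narrowly fails. We now ask how much extra dissent is needed to remove every such obstruction.

\begin{theorem}\label{t:window}
Let $\eps\leq\delta$.
\begin{enumerate}
\item If $1/\eps-1/\delta\geq\ell-1$, then $\mch_\infty(\eps)\subseteq\mch_\ell(\delta)$ for every class with $\ldim(\mch)\leq\ell$.
\item If $1/\eps-1/\delta\leq\ell-2\sqrt\ell-2$ and $\delta\leq\ell^{-\sqrt\ell-1}$, there is a countable class with $\ldim(\mch)\leq\ell$ such that $\mch_\infty(\eps)\not\subseteq\mch_n(\delta)$ for every $n<\omega$.
\end{enumerate}
\end{theorem}

The main point is (2). The proof of (1) rests on a device used by Moran and Yan \cite{MY} for private learning. They rank locally realizable predictors by the dimensions of their version spaces, and show that a few points separate each predictor from all others of equal or higher rank. The induction below finds such points and conditions the vote on them.

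\begin{proof}[Proof of Theorem \ref{t:window}(1)]
Let $\mcg=\mch_\infty(\eps)$. Since $1/\delta>2$, we have $1/\eps>\ell+1$, so $\ldim(\mcg)\leq\ell$. We prove by induction on $j\leq\ell$ that for $f\in\mcg$ and $S\subseteq X$,
\[ |S|\leq\ell-j \ \mbox{ and }\ \ldim(\mcg[f,S])\leq j \quad\Longrightarrow\quad f\in\mch_j(\delta). \]
The case $j=\ell$, $S=\emptyset$ is what we want. We may assume $f\notin\mch$. By Observation \ref{o:votes}(4) and (1), there is a finitely supported distribution $\nu$ on $\mcg[f,S]\setminus\{f\}$ whose error against $f$ is everywhere below $\eps/(1-|S|\eps)$. If $j=0$ this is impossible, as $\mcg[f,S]=\{f\}$.

Let $j\geq1$. If $\ldim(\mcg[f,S\cup\{x\}])<j$ for some $x$, the inductive hypothesis applies to $f$. Otherwise, for each voter $g$ of $\nu$ choose $x\in g\sd f$. The point $x$ splits $\mcg[f,S]$, and the side containing $f$ has dimension $j$. So the other side, $\mcg[g,S\cup\{x\}]$, has dimension below $j$, and $g\in\mch_{j-1}(\delta)$ by induction. Finally $|S|\leq\ell-1$, so $\eps/(1-|S|\eps)\leq\delta$ and $f\in\mch_j(\delta)$.
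\end{proof}

For (2) we replace the path by a forest. Each new hypothesis will depend on almost $\ell$ earlier ones, while all distant hypotheses together can stand in for only about $\sqrt\ell$ of them.

Assume the hypotheses of (2), which force $\ell\geq8$. Set
\[ m=\ell-1,\qquad r=\lceil\sqrt m\,\rceil,\qquad M=m-r+1. \]
Then $2\leq M<\ell$ and $r\geq2$. Since $m-r-m/r\geq m-2\sqrt m-1$ and $M+M^r\leq\ell^r$, we have
\begin{equation}\label{e:params}
\frac1\eps-\frac1\delta\leq M-1-\frac mr, \qquad\qquad \delta\leq\frac1{M+M^r}.
\end{equation}

\begin{defn}\label{d:forest}
Take a forest consisting of one complete $M$-ary tree of each finite height. Let $\hgt(v)$ be the distance from a node $v$ to the leaves below it. Give each node a list $F_v$ of $m$ distinct points, called \emph{features}, as follows.
\begin{itemize}
\item A root receives $m$ new features.
\item The list of the $i$-th child of $v$, for $1\leq i\leq M$, is obtained from $F_v$ by deleting its $i$-th entry and appending a new feature at the end.
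\end{itemize}
We also write $F_v$ for the set of entries. Let $W$ be a set of $\lfloor1/\eps\rfloor+1-M$ further points, and let
\[ \mch=\{F_v: v\mbox{ a leaf}\,\}\cup\{F_v\cup\{w\}: v\mbox{ a node},\ w\in W\}. \]
\end{defn}

Note that $W\neq\emptyset$ by \eqref{e:params}. Every member of $\mch$ has at most $\ell$ points, so $\ldim(\mch)\leq\ell$.

\begin{claim}\label{c:local}
Let $A$ be a set of $M$ features. At most $M^r$ nodes $v$ satisfy $A\subseteq F_v$, and their heights differ by less than $r$.
\end{claim}

\begin{proof}
A deleted feature never returns, so the nodes carrying a given feature form a connected subtree. The nodes with $A\subseteq F_v$, if any, therefore form a connected subtree too. Let $y$ be its top node. Along a path down from $y$, the surviving entries of $F_y$ form an initial segment of the current list. While at least $M$ survive, each step deletes one of them. After $r$ steps only $m-r=M-1$ remain. So all the nodes in question are fewer than $r$ levels below $y$.
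\end{proof}

\begin{claim}\label{c:features}
If $g\in\mch_\infty(\delta)$ contains at least $M$ features, then $g\setminus W=F_v$ for some $v$.
\end{claim}

\begin{proof}
This holds in $\mch$. Assume it for $\mch_n(\delta)$, let $g$ be represented by a $\delta$-hypothesis of $\mch_n(\delta)$, and let $A\subseteq g$ consist of $M$ features. The voters containing $A$ have weight at least $1-M\delta$. By induction and Claim \ref{c:local}, they have at most $M^r$ traces on the set of features, each of the form $F_v$. One trace has weight at least $(1-M\delta)/M^r\geq\delta$, by \eqref{e:params}. Apply Observation \ref{o:votes}(2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:window}(2)]
First, every $F_v$ lies in $\mch_\infty(\eps)$, by induction on height. For an internal node $v$, consider the sets $F_v\cup\{w\}$ for $w\in W$, together with the sets of its $M$ children. There are $\lfloor1/\eps\rfloor+1$ of these, and their symmetric differences with $F_v$ are pairwise disjoint. So the uniform distribution on them is an $\eps$-hypothesis representing $F_v$.

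Second, we show by induction that $F_v\in\mch_n(\delta)$ implies $\hgt(v)\leq(n+1)r$. If $n=0$, then $F_v$ is the set of a leaf, and Claim \ref{c:local} applies. Suppose $F_v$ is represented by a $\delta$-hypothesis of $\mch_n(\delta)$. Give cost $1$ to each point of $W$ and cost $1/r$ to each point of $F_v$. By \eqref{e:params} the total is
\[ |W|+\frac mr\ \leq\ \frac1\eps+1-M+\frac mr\ \leq\ \frac1\delta. \]
By Observation \ref{o:votes}(3), some voter avoids $W$ and omits fewer than $r$ points of $F_v$. It therefore contains at least $M$ points of $F_v$. By Claim \ref{c:features} this voter is $F_{v'}$ for some $v'$, and by Claim \ref{c:local}, $\hgt(v)<\hgt(v')+r\leq(n+2)r$.

Since heights are unbounded, no $\mch_n(\delta)$ contains all the sets $F_v$.
\end{proof}

\section{Accumulation of error for intermediate $\eps$}\label{s:error}

A function which appears in round $n$ is a single vote over $\mch$ with error below $n\eps$. We have seen that $n$ cannot be bounded. Nevertheless, in this estimate it can essentially be replaced by the VC dimension.

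\begin{theorem}\label{t:error}
\mbox{}
\begin{enumerate}
\item For every $\gamma>0$ there is $C$ such that, whenever $\vc(\mch)\leq d$ and $\eps\leq1/(Cd)$,
\[ \mch_\infty(\eps)\subseteq\mch_1\big((1+\gamma)d\eps\big). \]
\item For all $d,\eps$ there is a finite class with $\ldim(\mch)\leq d$, hence $\vc(\mch)\leq d$, such that $\mch_\infty(\eps)\not\subseteq\mch_1(\delta)$ whenever $\delta\leq d\eps/(1+d\eps)$.
\end{enumerate}
\end{theorem}

The argument in \cite[\S 7]{MMM} uses only that members of the saturation agree with $\mch$ on sets of about $1/\eps$ points, and then applies $\eps$-nets and the minimax theorem of \cite{HLM}. That information alone cannot give (1). For fixed $d\geq2$ and small $\delta$, Koml\'os, Pach and Woeginger \cite{KPW} construct classes of VC dimension at most $d$ whose members all have measure at least $\delta$, and which cannot be hit by $k$ points, where $k$ has order $\delta^{-1}\log(1/\delta)$. In such a class $\emptyset$ agrees with some member on any $k$ points. Yet every vote has error at least $\delta$ against $\emptyset$ somewhere, and $\delta$ has order $(\log k)/k$.

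So we must use the votes themselves. The next lemma follows the plan of Theorem \ref{t:window}(1), with the size of a version space in place of its dimension. The choice of a maximal $S$ is familiar from the reduction to spread families in sunflower theorems \cite{ALWZ}. The gain comes from an asymmetry. Fixing one more point need only shrink the version space by a factor $1-\eta$, whereas each vote we pay for shrinks it by a factor $\eta$.

\begin{lemma}\label{l:finite}
Suppose $|\mck_\infty(\eps)|\leq e^\Lambda$ and $\eps\Lambda<\eta\leq1/2$. For each $f\in\mck_\infty(\eps)$ there is a distribution on $\mck$ whose error against $f$ is everywhere at most
\[ \frac{\Lambda}{\ln(1/\eta)}\cdot\beta, \qquad\mbox{where }\ \beta=\frac{\eps}{1-\eps\Lambda/\eta}. \]
\end{lemma}

\begin{proof}
Let $\mcg=\mck_\infty(\eps)$. For $f\in\mcg$ and a finite set $S$, call $(f,S)$ \emph{admissible} if $|\mcg[f,S]|\leq(1-\eta)^{|S|}e^\Lambda$. Since $f\in\mcg[f,S]$, this implies $|S|\leq\Lambda/\eta$. We prove by induction on $j\geq0$:
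\begin{quote}
$(\star)$ if $(f,S)$ is admissible and $|\mcg[f,S]|\leq\eta^{-j-1}$, then some distribution on $\mck$ has error at most $j\beta$ against $f$ everywhere.
\end{quote}
The lemma follows with $S=\emptyset$ and $j=\lfloor\Lambda/\ln(1/\eta)\rfloor$.

We may assume that $f\notin\mck$ and, by enlarging $S$, that $S$ is maximal with $(f,S)$ admissible. For $x\notin S$, maximality gives
\[ |\mcg[f,S\cup\{x\}]|>(1-\eta)^{|S|+1}e^\Lambda\geq(1-\eta)\,|\mcg[f,S]|. \]
Hence if $g\in\mcg[f,S]$ and $x\in g\sd f$, then
\begin{equation}\label{e:shrink}
1\leq|\mcg[g,S\cup\{x\}]|<\eta\,|\mcg[f,S]|\leq\eta^{-j},
\end{equation}
and $(g,S\cup\{x\})$ is admissible because $\eta\leq1-\eta$.

By Observation \ref{o:votes}(4) and (1), some distribution on $\mcg[f,S]\setminus\{f\}$ has error below $\beta$ against $f$. If $j=0$, this contradicts \eqref{e:shrink}. If $j\geq1$, each of its voters $g$ has, by \eqref{e:shrink} and induction, a distribution on $\mck$ with error at most $(j-1)\beta$ against $g$. The mixture of these has error at most $j\beta$ against $f$.
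\end{proof}

\begin{proof}[Proof of Theorem \ref{t:error}]
(1) Put $a=d\eps$ and $\lambda=\ln(1/a)$. All asymptotics below are as $a\to0$, uniformly in the other data. Let $f\in\mch_\infty(\eps)$. Only finitely many members of $\mch$ are used in producing $f$, so we may assume that $\mch$ is finite. Identifying points not separated by $\mch\cup\{f\}$, we may assume that $X$ is finite too. By von Neumann's minimax theorem, it suffices to find, for each probability measure $\mu$ on $X$, some $h\in\mch$ with $\mu(h\sd f)\leq(1+o(1))a$.

Apply Fact \ref{f:relative} to $\{h\sd f:h\in\mch\}$, which has VC dimension at most $d$, with $m=\lceil\lambda^3/\eps\rceil$. Since $m/d=(1+o(1))\lambda^3/a$, we have
\[ \Lambda:=d\ln(em/d)=(1+o(1))\,d\lambda, \qquad \alpha^2=O(a/\lambda^2). \]
Let $Y$ be the set of sample points, and let $\mck$ be the restriction of $\mch$ to $Y$. Votes remain valid under restriction, so $f\rstr Y\in\mck_\infty(\eps)$. For small $a$ we have $\eps\leq1/(d+1)$, so $\vc(\mck_\infty(\eps))\leq d$ by Fact \ref{f:preserve}. By the Sauer--Shelah bound, $|\mck_\infty(\eps)|\leq e^\Lambda$.

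Now take $\eta=a\lambda^2$. Then $\eta\to0$, $\eps\Lambda/\eta=(1+o(1))/\lambda\to0$, and $\ln(1/\eta)=(1+o(1))\lambda$. Lemma \ref{l:finite} gives a distribution on $\mck$ with error at most $(1+o(1))d\eps$ at every point of $Y$. Averaging over the sample, some $h\in\mch$ has $\hat\mu(h\sd f)\leq(1+o(1))a$. Therefore
\[ \mu(h\sd f)\leq\Big(\sqrt{\hat\mu(h\sd f)}+\alpha\Big)^2\leq(1+o(1))a. \]

(2) We use the class of \cite[\S 11.6]{MMM}: all $d$-element subsets of $[N]$, where $N=\lfloor1/\eps\rfloor+d$. A set of size less than $d$ has more than $1/\eps$ one-point extensions, and the uniform distribution on them represents it. So $\emptyset\in\mch_d(\eps)$. But every distribution on $\mch$ has error at least $d/N\geq d\eps/(1+d\eps)$ against $\emptyset$ at some point.
\end{proof}

\section{Growth of dimension for intermediate $\eps$}\label{s:double}

The proof of \cite[Theorem 7.1]{MMM} bounds $\ldim(\mch_\infty(\eps))$ by $\tilde O(p^2\ell)$, where $p$ is proportional to the dual VC dimension. This section determines the correct factor when $d\eps$ is small and $\eps\ell$ is large.

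\begin{theorem}\label{t:double}
For every $0<\gamma<1$ there is $C$ with the following properties.
\begin{enumerate}
\item If $\ell\geq C/\eps$, there is a finite class $\mch$ with
\[ \vc(\mch)\leq C,\qquad \ldim(\mch)\leq\ell,\qquad \ldim(\mch_1(\eps))\geq(2-\gamma)\ell. \]
\item If $\vc(\mch)\leq d$, $\ldim(\mch)\leq\ell$ and $\eps\leq1/(Cd)$, then $\ldim(\mch_\infty(\eps))\leq(2+\gamma)\ell$.
\end{enumerate}
\end{theorem}

We first build a class on $n$ points, of Littlestone dimension about $n/2$, whose votes fill the whole cube. A learner will use the positions of its first few mistakes to select a codeword, and will then predict by that codeword. For any target, only boundedly many codewords are wrong on much more than half the points. Deleting a few points from the target stops those codewords from being selected, and there are many disjoint ways to do this.

\begin{lemma}\label{l:cube}
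Let $0<\theta<1/4$ and $q=\lceil\theta^{-2}\rceil$. There is $\rho=\rho(\theta)>0$ such that, whenever $k\geq0$ and $j:=q(k+1)\leq\rho n$, there is a class $\mck$ on $[n]$ for which:
\begin{enumerate}
\item[(a)] $\ldim(\mck)\leq(\frac12+\frac32\theta)n$;
\item[(b)] every $z\subseteq[n]$ has pairwise disjoint, possibly empty, subsets $E_0,\dots,E_k$ of size at most $q$ with $z\setminus E_i\in\mck$ for all $i\leq k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\rho\leq\theta/4$ with $\ent(\rho)<\theta^4/4$. For $y\subseteq[n]$, let $\bar y\in\{-1,1\}^n$ be its sign vector. For each $j$-element set $J\subseteq[n]$ choose $p_J\subseteq[n]$ so that
\[ \langle\bar p_J,\bar p_{J'}\rangle\leq\theta^2n \qquad\mbox{whenever } J\neq J'. \]
This is possible: by Hoeffding's inequality, independent uniform choices fail with probability at most $\binom nj^2e^{-\theta^4n/2}<1$. Let
\[ \mck=\big\{y\subseteq[n]:\ |y\sd p_J|\leq(\tfrac12+\theta)n+q\ \mbox{ for every $j$-element } J\subseteq y\big\}. \]

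For (a), consider a learner which repeats any label it has already seen. On new points it predicts $0$ until it has made $j$ mistakes, say on the set $J$, and from then on it predicts by $p_J$. If the target is $y\in\mck$, then $J\subseteq y$. So the number of mistakes is at most $j+(\frac12+\theta)n+q$, and $j+q\leq2j\leq\theta n/2$.

For (b), fix $z$ and call $J$ \emph{bad} if $|z\sd p_J|>(\frac12+\theta)n$, that is, if $\langle\bar z,\bar p_J\rangle<-2\theta n$. Suppose there were $q$ bad sets, and let $v$ be the sum of their vectors $\bar p_J$. By Cauchy--Schwarz,
\[ (2\theta qn)^2<\langle\bar z,v\rangle^2\leq n\,\|v\|^2\leq n(qn+q^2\theta^2n). \]
This gives $3\theta^2q<1$, which is false. So there are fewer than $q$ bad sets.

For each $i\leq k$ and each bad $J\subseteq z$, put into $E_i$ a point of $J$ not chosen before. Fewer than $q(k+1)=|J|$ points are chosen in all, so this can be done. No $j$-element subset $J$ of $z\setminus E_i$ is bad, so each satisfies $|(z\setminus E_i)\sd p_J|\leq(\frac12+\theta)n+q$. Thus $z\setminus E_i\in\mck$.
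\end{proof}

The class $\mck$ has large VC dimension. To reduce it, we unfold the cube into a tree of small blocks.

\begin{defn}\label{d:lift}
In the setting of Lemma \ref{l:cube}, suppose $q$ divides $n$, and split $[n]$ into $n/q$ consecutive blocks of length $q$. For $z\subseteq[n]$ and $i<n$, let $z^{<i}$ be the part of $z$ lying in blocks strictly before the block of $i$. The domain consists of all pairs $(i,z^{<i})$. For $y\subseteq z\subseteq[n]$ put
\[ h_{z,y}=\{(i,z^{<i}):i\in y\}, \qquad \mch=\{h_{z,y}:\ y\subseteq z,\ |z\setminus y|\leq q,\ y\in\mck\}. \]
\end{defn}

\begin{claim}\label{c:big}
If $k+1>1/\eps$, then $\ldim(\mch_1(\eps))\geq n$.
\end{claim}

\begin{proof}
Given $z$, take $E_0,\dots,E_k$ from Lemma \ref{l:cube}(b). The hypotheses $h_{z,z\setminus E_i}\in\mch$ differ from $h_{z,z}$ on pairwise disjoint sets. Choosing $i$ uniformly shows that $h_{z,z}\in\mch_1(\eps)$. The functions $h_{z,z}$ shatter the tree which asks for the labels of $(i,z^{<i})$ in the order $i=0,\dots,n-1$. Indeed the answer at step $i$ is $z(i)$, and the question depends only on earlier answers.
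\end{proof}

\begin{claim}\label{c:vc}
$\vc(\mch)\leq2q$.
\end{claim}

\begin{proof}
Let $S\neq\emptyset$ be shattered. It is contained in some $h_{z,y}$, so $S=\{(i,z^{<i}):i\in I\}$ with $I\subseteq z$. Let $i_*=\max I$. At most $q$ members of $I$ lie in the block of $i_*$. Some $h_{z',y'}\in\mch$ contains $(i_*,z^{<i_*})$ and no other point of $S$. Then $z'$ agrees with $z$ on all earlier blocks. So every $i\in I$ from an earlier block lies in $z'\setminus y'$, and there are at most $q$ such $i$.
\end{proof}

\begin{claim}\label{c:small}
$\ldim(\mch)\leq\ldim(\mck)+n/q$.
\end{claim}

\begin{proof}
We describe a learner. Let the target be $h_{z,y}$. Call a query $(i,u)$ \emph{confirmed} if there was an earlier positive example $(i',u')$ such that $i'$ lies in the block of $i$ or a later block, and $u=(u')^{<i}$. In that case $u=z^{<i}$, so the correct label is $y(i)$.

On confirmed queries, run an optimal learner for $\mck$ on the first coordinates. This makes at most $\ldim(\mck)$ mistakes. On other queries predict $0$. A mistake of the second kind is an unconfirmed positive example. Its block is strictly later than that of every earlier positive example, since otherwise that example would confirm it. So there are at most $n/q$ such mistakes.
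\end{proof}

\begin{proof}[Proof of Theorem \ref{t:double}]
(1) Let $\theta=\gamma/9$, take $q,\rho$ from Lemma \ref{l:cube}, and let $C\geq2q/\rho$. Note that $C\geq q/\theta\geq2q$. Let $k=\lfloor1/\eps\rfloor$, and let $n$ be the largest multiple of $q$ with $(\frac12+2\theta)n\leq\ell$. As $\ell\geq q/\theta$,
\[ n\geq(2-8\theta)\ell-q\geq(2-\gamma)\ell\geq\ell. \]
Also $q(k+1)\leq2q/\eps\leq2q\ell/C\leq\rho n$. So the class of Definition \ref{d:lift} exists. By Lemma \ref{l:cube}(a) and Claim \ref{c:small}, its Littlestone dimension is at most $(\frac12+\frac32\theta+\theta^2)n\leq\ell$. Claims \ref{c:big} and \ref{c:vc} give the other two assertions.

(2) This is a standard count, based on the experts of Ben-David, P\'al and Shalev-Shwartz \cite{BPS}; compare \cite[Lemma 64]{RTD}. For large $C$, Theorem \ref{t:error}(1) gives $\mch_\infty(\eps)\subseteq\mch_1(\delta)$ with $\delta=2/C$. Suppose $\mch_\infty(\eps)$ shatters a tree of height $n>2\ell$. By averaging, for each branch there is $h\in\mch$ which disagrees with the branch at no more than $\delta n$ levels. Record these levels. Record also the at most $\ell$ levels at which a fixed optimal learner for $\mch$ errs, when it is given the nodes of the branch labeled by $h$. From the two records the branch can be reconstructed, one level at a time. So by Hoeffding's inequality,
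\[ 2^n\leq\binom n{\leq\ell}\binom n{\leq\delta n}\leq2^n\exp\Big(-2\big(\tfrac12-\tfrac\ell n\big)^2n+\ent(\delta)\,n\Big). \]
Hence $\ell/n\geq\frac12-\sqrt{\ent(\delta)/2}$, which is at least $1/(2+\gamma)$ when $C$ is large.
\end{proof}

\section{Conclusions for Littlestone classes}

We collect the results according to the regime of $\eps$.

\begin{concl}
Consider the worst case over classes with $\ldim(\mch)\leq\ell$, and in $(c)$ and $(d)$ also $\vc(\mch)\leq d$, where $d\leq\ell$.
\begin{enumerate}
\item[(a)] For $\eps\leq1/5$, saturation can take infinitely many rounds if and only if $\ell\geq3$.
\item[(b)] Fix $c\geq0$, let $\ell$ be large in terms of $c$, and let $\eps$ be small in terms of $c$ and $\ell$. Put $\delta=\eps+c\ell\eps^2$. If $c\geq1$, then $\ell$ rounds with parameter $\delta$ cover $\mch_\infty(\eps)$. If $c<1$, no finite number of rounds need do so.
\item[(c)] As $d\eps\to0$, the threshold value of $\delta$ at which one round covers $\mch_\infty(\eps)$ is $(1+o(1))d\eps$.
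\item[(d)] As $d\to\infty$, $d\eps\to0$ and $\eps\ell\to\infty$, the largest value of $\ldim(\mch_\infty(\eps))$ is $(2+o(1))\ell$.
\end{enumerate}
\end{concl}

\begin{proof}
Parts (a), (c) and (d) follow from Theorems \ref{t:three}, \ref{t:error} and \ref{t:double}. Part (b) follows from Theorem \ref{t:window}, since $1/\eps-1/\delta=c\ell/(1+c\ell\eps)$.
\end{proof}

\section{Open questions}

The bounds above match to first order. The finer behavior is open in each case.

\begin{qst}
In Theorem \ref{t:window}, is the critical value of $1/\eps-1/\delta$ equal to $\ell-\Theta(\sqrt\ell)$?
\end{qst}

\begin{qst}
Does $\mch_\infty(\eps)\subseteq\mch_1(d\eps)$ hold whenever $\vc(\mch)\leq d$ and $d\eps<1/2$?
\end{qst}

\begin{qst}
For fixed $c>1$, $\eps=c/\ell$ and $1\ll d\ll\ell$, by what factor can saturation increase the Littlestone dimension?
\end{qst}

\begin{thebibliography}{99}

\bibitem{ALWZ} R. Alweiss, S. Lovett, K. Wu and J. Zhang, \emph{Improved bounds for the sunflower lemma}, Ann. of Math. \textbf{194} (2021), 795--815.

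\bibitem{BPS} S. Ben-David, D. P\'al and S. Shalev-Shwartz, \emph{Agnostic online learning}, COLT 2009.

\bibitem{BBL} S. Boucheron, O. Bousquet and G. Lugosi, \emph{Theory of classification: a survey of some recent advances}, ESAIM Probab. Stat. \textbf{9} (2005), 323--375.

\bibitem{HLM} S. Hanneke, R. Livni and S. Moran, \emph{Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games}, COLT 2021; arXiv:2102.01646.

\bibitem{KPW} J. Koml\'os, J. Pach and G. Woeginger, \emph{Almost tight bounds for $\eps$-nets}, Discrete Comput. Geom. \textbf{7} (1992), 163--173.

\bibitem{Lit} N. Littlestone, \emph{Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm}, Machine Learning \textbf{2} (1988), 285--318.

\bibitem{MMM} M. Malliaris, O. Medrano Mart\'in del Campo and S. Moran, \emph{$\eps$-Saturation for stable graphs and Littlestone classes}, arXiv:2508.21807 (2025).

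\bibitem{MS} M. Malliaris and S. Shelah, \emph{Regularity lemmas for stable graphs}, Trans. Amer. Math. Soc. \textbf{366} (2014), 1551--1585.

\bibitem{MY} S. Moran and C. Yan, \emph{Nearly linear private learning of Littlestone classes}, arXiv:2610.23160 (2026).

\bibitem{RTD} \emph{Refuting the RTD, NCTD, and stable sample compression conjectures}, preprint, arXiv:2612.23478 (2026).

\end{thebibliography}

\end{document}
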